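# THE SIZE OF LINKED PIECEWISE POLYHEDRAL RELAXATIONS OF MULTILINEAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Richard, and Tawarmalani relax multilinear functions over several partitions of their domain into boxes, and couple the partitions by linking constraints. We study how many boxes such a relaxation needs to reach error $\varepsilon$, for fixed nonaffine functions and $\varepsilon\to0$. For a product of $n$ variables and a fixed number $T$ of linked partitions, the answer is $\Theta(\varepsilon^{-\tau})$, where $\tau$ is an explicit rounding of $n/(T+1)$. With any number of partitions, but linking constraints only up to degree $k\le n-2$, it is $\Theta(\varepsilon^{-n/(k+1)})$. With any number of partitions and all linking constraints, $o(1/\varepsilon)$ boxes suffice, which a single partition cannot achieve even for one bilinear term. In this case the optimal number for the average error is $\Theta(1/(\varepsilon\log(1/\varepsilon)))$, and $O(1/(\varepsilon\sqrt{\log(1/\varepsilon)}))$ boxes suffice for the maximum error. The last bound comes from a thin covering of the square by translates of the region under a hyperbola. It is optimal up to a factor $O(\sqrt{\log(1/\varepsilon)})$.

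**Key words.** Multilinear optimization, Piecewise modeling, Linking constraints, Lower bounds, Geometric covering

**AMS subject classifications.** 90C11, 90C26, 52C15

## 1. Introduction.

This paper concerns discrete relaxations of the multilinear program

$$
\max\big\{\boldsymbol c_z^\intercal\boldsymbol z+\boldsymbol c_w^\intercal\boldsymbol w \;\big|\; A_z\boldsymbol z+A_w\boldsymbol w\le\boldsymbol b,\ \ w_j=f_j(\boldsymbol z_{I_j})\ \forall j\in[n_w],\ \ \boldsymbol z\in[0,1]^n\big\}. \tag{1.1}
$$

Here $[a]=\{1,\dots,a\}$, each $f_j$ is multilinear in the variables indexed by $I_j\subseteq[n]$, and at least one $f_j$ is not affine. Other variable bounds reduce to $[0,1]$ by an affine change of each variable. We write $\boldsymbol f=(f_j)_{j\in[n_w]}$, and $\partial_S$ for the mixed partial derivative in the variables indexed by $S$.

A *box* is a product of closed intervals of positive length. A *hyper-rectangular partition (HP)* with *scope* $J\subseteq[n]$ is a finite set of boxes with disjoint interiors and union $[0,1]^J$. It is *regular* if it is a grid. A piecewise polyhedral relaxation replaces the graph of a function by the union of its convex hulls over the boxes of an HP [12, 14].

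Kim, Richard, and Tawarmalani [10] allow several HPs, and couple their convex multipliers by *linking constraints*. We describe their relaxation by viewing the multipliers as probabilities. A *system* is a list of HPs $\mathcal Q_1,\dots,\mathcal Q_T$ with scopes $J_1,\dots,J_T$ such that each $I_j$ lies in some scope. Its *size* is $N=\sum_t|\mathcal Q_t|$. Its relaxation with *linking degree* $k\in[n]$ consists of the points $(\boldsymbol z,\boldsymbol w)$, with $\boldsymbol z\in[0,1]^n$, for which there are boxes $Q_t\in\mathcal Q_t$, random vertices $\boldsymbol Z^t$ of $Q_t$, and numbers $\mu_S$ satisfying

$$
\begin{aligned}
&\text{(1.2a)}\qquad &\mathbb E\,\boldsymbol Z^t&=\boldsymbol z_{J_t}, &&\forall t\in[T],\\
&\text{(1.2b)} &\mathbb E\,f_j(\boldsymbol Z^t_{I_j})&=w_j, &&\forall t\in[T],\ \forall j: I_j\subseteq J_t,\\
&\text{(1.2c)} &\mathbb E\prod_{v\in S}Z^t_v&=\mu_S, &&\forall t\in[T],\ \forall S\subseteq J_t:|S|\le k.
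\end{aligned}
$$

The linking constraints (1.2c) add nothing when $k=1$. We refer to $k=n$ as *full linking*.

Full linking gives the relaxation modeled by formulation (PPR2) of [10, Proposition 3.4], after attaching a zero function to any HP that has no function of its own. For fixed $n$, that formulation has $\Theta(N)$ variables. It also requires the boxes $Q_t$ to share a cell of the grid formed by all breakpoints. This is automatic when $\boldsymbol z$ is *generic*, meaning that no coordinate of $\boldsymbol z$ is an endpoint of a side of a box. Our lower bounds use only generic points and our upper bounds do not use the requirement, so all results hold with or without it.

Let $e(\boldsymbol z)$ be the largest value of $\|\boldsymbol w-\boldsymbol f(\boldsymbol z)\|_\infty$ over the points $(\boldsymbol z,\boldsymbol w)$ of the relaxation. The *maximum error* is $\sup e$, and the *average error* is $\int_{[0,1]^n}e$. For a single function, the average error is within a factor 2 of the volume of the relaxation. We seek the least size of a system with error at most $\varepsilon$. Asymptotic notation refers to $\varepsilon\to0$, with constants that may depend on $n$ and $\boldsymbol f$.

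The error analyses that we know use one partition for each term. McCormick's relaxation [11] of $z_1z_2$ over a box of area $a$ has maximum error $a/4$, so one HP needs at least $1/(4\varepsilon)$ boxes. Beach et al. [2] compute both errors for uniform grids and show that uniform breakpoints minimize the volume. The least number of pieces in a piecewise linear approximation is studied in [7]. In [10], linking constraints are proved valid and are found to be effective in experiments, but their effect on the required number of boxes is not determined.

Our contributions are as follows.

(i) For full linking and any fixed list of scopes, we determine the least size up to a constant factor (Theorem 2.3). For one function of degree $n$ and $T$ HPs of the whole cube, the exponent falls from $n/2$ to about $n/(T+1)$ (Proposition 2.4).

(ii) For one function of degree $n$, any number of HPs, and linking degree $k\le n-2$, the least size is $\Theta(\varepsilon^{-n/(k+1)})$ (Theorem 3.1). Without linking, extra HPs therefore save only a constant factor when $n\ge3$. Each further degree of linking, up to $n-1$, lowers the exponent.

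(iii) For full linking and any number of HPs, the least size is $o(1/\varepsilon)$ (Theorem 3.2). We determine its order for the average error. For the maximum error, a factor $\sqrt{\log(1/\varepsilon)}$ remains between our bounds.

Results (i) and (ii) hold for both errors. All bounds count boxes. They do not limit the number of variables in formulations that encode a uniform grid by binary expansion, such as those in [2].

## 2. Relaxations Over a Fixed Number of HPs.

In this section, we express the error through centered moments and then determine the least size for fixed scopes. We begin with an example of the effect of linking.

EXAMPLE 1. Let $f=z_1z_2z_3$. Let $\mathcal Q_1$ and $\mathcal Q_2$ cut $[0,1]^3$ into $K$ equal slabs along the first and the second axis, respectively. Two random variables confined to intervals of lengths $1/K$ and $1$ have covariance at most $1/(4K)$ in absolute value. With full linking, $\boldsymbol Z^1$ and $\boldsymbol Z^2$ thus give

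$$|w-z_1\mu_{\{2,3\}}|\le\frac1{4K},\qquad|\mu_{\{2,3\}}-z_2z_3|\le\frac1{4K}.$$

Hence $2K$ boxes give error at most $1/(2K)$. The linking variable plays the role of the intermediate product in a recursive relaxation [14]. Without it, $\Omega(K^{3/2})$ boxes are needed, by Theorem 3.1.

**2.1. Centered Moments.** Let $Q=\prod_{v\in J}[\ell_v,u_v]$ and $\boldsymbol z\in Q$. Put $h_v=u_v-\ell_v$ and $r_v=\min\{z_v-\ell_v,u_v-z_v\}$. For a random vertex $\boldsymbol Z$ of $Q$ with mean $\boldsymbol z$, and a nonempty $S\subseteq J$, define

$$\gamma_S(\boldsymbol Z)=\mathbb E\prod_{v\in S}(Z_v-z_v).$$

Since $|Z_v-z_v|\le h_v$, and by Taylor expansion, every multilinear $g$ satisfies

$$|\gamma_S(\boldsymbol Z)|\le\prod_{v\in S}h_v,\qquad \mathbb E\,g(\boldsymbol Z)=g(\boldsymbol z)+\sum_{|S|\ge2}\partial_Sg(\boldsymbol z)\,\gamma_S(\boldsymbol Z). \tag{2.1}$$

The ordinary and the centered moments indexed by the subsets of $S$ determine each other. Given (1.2a), constraints (1.2c) therefore say exactly that, for $|S|\le k$, the value $\gamma_S(\boldsymbol Z^t)$ is the same for all $t$ with $S\subseteq J_t$. We denote this common value by $\gamma_S$.

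We next show that any one centered moment can be moved while the others stay at zero.

LEMMA 2.1. *There is a random vertex of $Q$ with mean $\boldsymbol z$ whose centered moments all vanish. If $S\subseteq J$, $|S|\ge2$, and $|\theta|\le\prod_{v\in S}r_v$, there is also one with $\gamma_S=\theta$ whose other centered moments vanish.*

*Proof.* Given a point of $Q$, round its coordinates independently to the endpoints of the sides, preserving their means. This preserves the expectation of every multilinear function, as in [10, Lemma 3.5]. Rounding $\boldsymbol z$ proves the first claim.

For the second, write $\theta=\theta'\prod_{v\in S}r_v$ with $|\theta'|\le1$. Draw $\boldsymbol\xi\in\{-1,1\}^S$ with probability $2^{-|S|}(1+\theta'\prod_{v\in S}\xi_v)$. The product of the signs over a nonempty $S'\subseteq S$ has mean $\theta'$ if $S'=S$, and mean $0$ otherwise. Now round the point of $Q$ obtained from $\boldsymbol z$ by adding $r_v\xi_v$ to each coordinate $v\in S$. ∎

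For generic $\boldsymbol z$, exactly one box of $\mathcal Q_t$ contains $\boldsymbol z_{J_t}$. We write $h_{t,v}$ and $r_{t,v}$ for its parameters.

LEMMA 2.2. *Assume full linking. For generic $\boldsymbol z$, $j\in[n_w]$, and $S\subseteq I_j$ with $|S|\ge2$,*

$$e(\boldsymbol z)\ \ge\ |\partial_Sf_j(\boldsymbol z)|\ \min_{t:\,S\subseteq J_t}\ \prod_{v\in S}r_{t,v}.$$

*Proof.* Let $\theta$ be the minimum. By Lemma 2.1, we can choose $\gamma_S(\boldsymbol Z^t)=\theta$ whenever $S\subseteq J_t$, with all other centered moments of all $\boldsymbol Z^t$ equal to zero. Then (1.2) holds with $\boldsymbol w=\boldsymbol f(\boldsymbol z)+\theta\,\partial_S\boldsymbol f(\boldsymbol z)$. ∎

**2.2. The Optimal Exponent.** Fix the scopes $J_1,\dots,J_T$. Let $\mathcal H$ be the family of sets $S$ such that $|S|\ge2$ and $\partial_Sf_j\not\equiv0$ for some $j$. We call nonnegative weights $(a_{t,v})_{t\in[T],\,v\in J_t}$ *admissible* if, for each $S\in\mathcal H$, some $t$ satisfies $S\subseteq J_t$ and $\sum_{v\in S}a_{t,v}\ge1$. Define

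$$\tau=\min_{\boldsymbol a\text{ admissible}}\ \max_{t\in[T]}\ \sum_{v\in J_t}a_{t,v}. \tag{2.2}$$

The minimum is attained, since it is the least value of finitely many linear programs. Also $\tau\ge1$, since $\mathcal H\neq\emptyset$.

THEOREM 2.3. *For fixed scopes $J_1,\dots,J_T$ and full linking, the least size of a system with error at most $\varepsilon$ is $\Theta(\varepsilon^{-\tau})$, with constants that may depend on the scopes. This holds for both errors, and regular HPs attain the bound.*

*Proof.* It suffices to prove the upper bound for the maximum error and the lower bound for the average error.

Let $\boldsymbol a$ be optimal in (2.2) and let $\delta\in(0,1)$. In the $t$th HP, divide axis $v$ into $\lceil\delta^{-a_{t,v}}\rceil$ equal intervals. The size is at most $2^nT\delta^{-\tau}$. Admissibility and (2.1) give $|\gamma_S|\le\delta$ for all $S\in\mathcal H$. By (2.1), the maximum error is $O(\delta)$.

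Conversely, consider a system of size $N$ and average error at most $\varepsilon$. Let $\eta=1/(10nT)$, and draw $\boldsymbol z$ uniformly from $[0,1]^n$. For a suitable constant $\kappa>0$, each of the following conditions fails with probability at most $1/5$.

(a) $\max_j|\partial_Sf_j(\boldsymbol z)|\ge\kappa$ for all $S\in\mathcal H$. Indeed, the zero set of a nonzero polynomial has measure zero.

(b) $e(\boldsymbol z)\le5\varepsilon$. This is Markov's inequality.

(c) $r_{t,v}\ge\eta h_{t,v}$ for all $t$ and $v\in J_t$. Each of these inequalities fails with probability $2\eta$.

(d) $\prod_{v\in J_t}h_{t,v}\ge1/(5N)$ for all $t$. The boxes of smaller volume have total volume at most $1/5$.

Fix a generic point satisfying all four conditions. Let $\delta=5\varepsilon/(\kappa\eta^n)$, which is less than 1 for small $\varepsilon$. By Lemma 2.2 and (a)–(c), each $S\in\mathcal H$ lies in a scope $J_t$ with $\prod_{v\in S}h_{t,v}\le\delta$. Thus the weights $a_{t,v}=\log h_{t,v}/\log\delta$ are admissible. By (2.2), some $t$ has $\prod_{v\in J_t}h_{t,v}\le\delta^\tau$. Condition (d) gives $N\ge\delta^{-\tau}/5$. ∎

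For a single HP, $\tau$ is a fractional vertex cover number. Weights $1$ and $1/2$ correspond to discretizing one factor or both factors of a bilinear term, two options compared in [2].

To evaluate $\tau$ for several HPs, we use two classical facts. First, every graph has a minimum fractional vertex cover with values in $\{0,\frac12,1\}$ [13]. Second, if $n\ge(T+1)s+2$, every coloring of the edges of $K_n$ with $T$ colors has a monochromatic matching with $s+1$ edges [4].

PROPOSITION 2.4. *Suppose that $\boldsymbol f$ is a single multilinear function of degree $n\ge2$ and that $J_1=\dots=J_T=[n]$. Then*

$$\tau=\begin{cases}\left\lceil \frac n{T+1}\right\rceil-\frac12,& n\equiv1\pmod{T+1},\\[3pt] \left\lceil \frac n{T+1}\right\rceil,&\text{otherwise.}\end{cases}$$

*Proof.* Every set of two or more indices belongs to $\mathcal H$. Hence $\boldsymbol a$ is admissible if and only if each edge $\{u,v\}$ of $K_n$ can be given a color $t$ with $a_{t,u}+a_{t,v}\ge1$. Write $n=(T+1)s+\rho$ with $1\le\rho\le T+1$.

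Suppose that $\rho\ge2$. A monochromatic matching with $s+1$ edges shows that $\tau\ge s+1$. For the reverse inequality, split $[n]$ into $T-1$ sets of at most $s+1$ indices and a last set of at most $2s+2$ indices. For $t<T$, put weight 1 on the $t$th set in the $t$th HP. Put weight $1/2$ on the last set in the last HP. These weights are admissible.

Suppose now that $\rho=1$, so that $s\ge1$. The same construction with sets of sizes $s$ and $2s+1$ gives $\tau\le s+\frac12$. Assume that $\tau<s+\frac12$. Applying half-integrality to each color class gives admissible weights in $\{0,\frac12,1\}$ with sum at most $s$ for each $t$.

Let $U$ be the set of indices that never receive weight 1, and let $B_t=\{v\in U\mid a_{t,v}=\frac12\}$. Then $|U|\ge n-Ts\ge2$, and each pair in $U$ lies in some $B_t$. If $B_t=U$ for some $t$, that HP gives positive weight to at most $2s$ indices, and every other index has weight 1 in another HP. Then $n\le2s+(T-1)s$. Otherwise, each element of $U$ lies in at least two sets $B_t$. Every index then has total weight at least 1, so $n\le Ts$. Both conclusions contradict $n=(T+1)s+1$. ∎

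*Remark* 2.5. The saving does not always need additional HPs. Suppose that the $f_j$ are monomials of degrees between 2 and $d$, that degree $d$ occurs, and that all their divisors of degree at least 2 are on the list. Use one HP per monomial, with $J_t=I_t$. Putting weight 1 on one variable of each scope shows that $\tau=1$.

Now require the HPs to be regular and to share their breakpoints, as in [10, section 2]. The weights $a_{t,v}$ in the lower bound proof of Theorem 2.3 no longer depend on $t$. Any two weights in a scope of size $d$ then sum to at least 1, so the whole scope has weight at least $d/2$. Sharing breakpoints thus raises the required size from $\Theta(1/\varepsilon)$ to $\Omega(\varepsilon^{-d/2})$.

## 3. Relaxations Over Arbitrarily Many HPs.

In this section, the number of HPs and their scopes may depend on $\varepsilon$. We treat bounded linking degree in section 3.1 and full linking in section 3.2. Section 3.3 proves the covering theorem used for the maximum error.

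We may assume that every scope is $[n]$. Indeed, multiplying the boxes by $[0,1]$ in the missing coordinates preserves the size and can only shrink the relaxation.

**3.1. Linking Constraints of Bounded Degree.** With many HPs, a point may lie close to the boundary of one of its boxes, so condition (c) above is no longer available. We bound instead the volume of the part of a box in which the error can be small.

THEOREM 3.1. *Let $\boldsymbol f$ be a single multilinear function $f$ of degree $n\ge3$, and let $1\le k\le n-2$. With linking degree $k$ and any number of HPs, the least size of a system with error at most $\varepsilon$ is $\Theta(\varepsilon^{-n/(k+1)})$. This holds for both errors.*

*Proof.* Let $s=k+1<n$. For the upper bound, take a uniform grid with $\lceil\delta^{-1/s}\rceil$ intervals per axis. For each axis, add an HP of $\lceil1/\delta\rceil$ equal slabs along that axis. The size is $O(\delta^{-n/s})$.

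Consider the random vertex $\boldsymbol Z$ of the grid. The slabs and the linking constraints give $|\gamma_S(\boldsymbol Z)|\le\delta$ for $|S|\le k$. The mesh of the grid gives the same bound for $|S|\ge s$. By (2.1), the maximum error is $O(\delta)$.

For the lower bound, consider a system of size $N$ and average error at most $\varepsilon$. As in (a) and (b) above, there are a constant $\kappa>0$ and a set $X$ of generic points, of measure at least $3/5$, on which $e\le5\varepsilon$ and $|\partial_Sf|\ge\kappa$ for all $S$ of size $s$.

Fix $\boldsymbol z\in X$. For each $t$, let $S_t$ maximize $\prod_{v\in S}r_{t,v}$ among sets of size $s$, and put

$$\theta=\kappa\min_t\prod_{v\in S_t}r_{t,v}.$$

By Lemma 2.1, choose $\boldsymbol Z^t$ with $\gamma_{S_t}(\boldsymbol Z^t)=\theta/\partial_{S_t}f(\boldsymbol z)$ and all other centered moments zero. Then (1.2) holds with $w=f(\boldsymbol z)+\theta$, and so $\theta\le5\varepsilon$. With $\delta=5\varepsilon/\kappa$, each point of $X$ therefore lies in a box in which its vector $\boldsymbol r$ belongs to $\delta^{1/s}B$, where

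$$B=\Big\{\boldsymbol r\in\mathbb R^n_{>0}\ \Big|\ \prod_{v\in S}r_v\le1\ \ \forall S:|S|=s\Big\}.$$

Each box splits into $2^n$ parts on which $\boldsymbol z\mapsto\boldsymbol r$ is an isometry. Hence $3/5\le N\,2^n\delta^{n/s}\operatorname{vol}B$.

It remains to show that $\operatorname{vol}B<\infty$. By symmetry, consider the points with $r_1\ge\dots\ge r_n$. For $v\le s$, let $i_v$ be the integer with $2^{i_v}<r_v\le2^{i_v+1}$. Then $i_1\ge\dots\ge i_s$ and $\sum_{v\le s}i_v\le0$. Thus $i:=-i_s$ is nonnegative and each $i_v$ lies in $[-i,si]$. For a given $i$, there are at most $((s+1)i+1)^s$ such sequences, and each accounts for volume at most $2^s(2^{1-i})^{n-s}$. The sum over $i\ge0$ converges because $n>s$. ∎

**3.2. Full Linking.** By Theorem 2.3, a bounded number of HPs always needs $\Omega(1/\varepsilon)$ boxes. We next show that a growing number of HPs does better.

THEOREM 3.2. *Let $f_1,\dots,f_{n_w}$ be fixed multilinear functions, not all affine. Allow full linking and any number of HPs. Let $N_{\rm avg}(\varepsilon)$ and $N_{\max}(\varepsilon)$ be the least sizes of systems with average and maximum error at most $\varepsilon$, respectively. Then*

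$$N_{\rm avg}(\varepsilon)=\Theta\Big(\frac1{\varepsilon\log(1/\varepsilon)}\Big),\qquad N_{\rm avg}(\varepsilon)\le N_{\max}(\varepsilon)=O\Big(\frac1{\varepsilon\sqrt{\log(1/\varepsilon)}}\Big).$$

*Both upper bounds are attained with regular HPs of at most four boxes each.*

The upper bounds reduce to a problem in the plane. For a finite set $P\subset[0,1)^2$ containing the origin, and $\boldsymbol x\in[0,1]^2$, let

$$g_P(\boldsymbol x)=\min\{(x_1-p_1)(x_2-p_2)\mid\boldsymbol p\in P,\ \boldsymbol p\le\boldsymbol x\}.$$

LEMMA 3.3. *There is a system of at most $n^2|P|$ regular HPs, each with at most four boxes, whose relaxation with full linking satisfies $e(\boldsymbol z)\le C\,G(\boldsymbol z)$. Here $C$ depends only on $n$ and $\boldsymbol f$, and*

$$G(\boldsymbol z)=\max_{u<v}\ \max\{g_P(z_u,z_v),\ g_P(1-z_u,z_v)\}.$$

*Proof.* For each $u<v$ and $\boldsymbol p\in P$, use two HPs. The first cuts the cube at $z_u=p_1$ and at $z_v=p_2$. The second cuts it at $z_u=1-p_1$ and at $z_v=p_2$. Fix a solution of (1.2), and write $G=G(\boldsymbol z)$.

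Let $\boldsymbol p$ attain $g_P(z_u,z_v)$, and let $\boldsymbol Z$ be the random vertex of the first HP associated with $u$, $v$, and $\boldsymbol p$. Its box lies on one side of the cut at $p_1$, and $\mathbb EZ_u\ge p_1$. Hence $Z_u\ge p_1$ almost surely. Likewise $Z_v\ge p_2$. With $\alpha_1=z_u-p_1$ and $\alpha_2=z_v-p_2$, we obtain

$$Y:=(Z_u-p_1)(Z_v-p_2)\ge0,\qquad\mathbb EY=\gamma_{\{u,v\}}+\alpha_1\alpha_2.$$

Thus $\gamma_{\{u,v\}}\ge-\alpha_1\alpha_2\ge-G$. The same argument for the HPs of the second kind gives $\gamma_{\{u,v\}}\le G$. In particular, $\mathbb EY\le2G$.

We show by induction that $|\gamma_S|\le(2^{|S|}-3)G$ for $|S|\ge2$. The case $|S|=2$ is done. For $|S|\ge3$, pick $u<v$ in $S$, let $S'=S\setminus\{u,v\}$, and take $\boldsymbol Z$ and $Y$ as above. Expanding $Y$ gives

$$\mathbb E\Big[Y\prod_{i\in S'}(Z_i-z_i)\Big]=\gamma_S+\alpha_1\gamma_{S\setminus\{u\}}+\alpha_2\gamma_{S\setminus\{v\}}+\alpha_1\alpha_2\gamma_{S'}.$$

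The left side has absolute value at most $\mathbb EY\le2G$, and the last term has absolute value at most $G$. Since $\alpha_1,\alpha_2\in[0,1]$,

$$|\gamma_S|\le3G+2(2^{|S|-1}-3)G=(2^{|S|}-3)G.$$

The lemma now follows from (2.1). ∎

*Proof of Theorem* 3.2. We first prove the lower bound. Choose $j$ and $S=\{u,v\}$ with $\partial_Sf_j\not\equiv0$, and suppose that the average error is at most $\varepsilon$. On a set of measure at least $3/5$, we have $e\le5\varepsilon$ and $|\partial_Sf_j|\ge\kappa$ for a constant $\kappa>0$. By Lemma 2.2, each generic point of this set lies in a box in which $r_ur_v\le\delta:=5\varepsilon/\kappa$. For $\delta<1$, this part of a box has volume at most $4\delta(1+\ln(1/\delta))$. Hence $N=\Omega(1/(\varepsilon\log(1/\varepsilon)))$.

We next bound $N_{\rm avg}$ from above. Let $P$ consist of the origin and $M\ge2$ independent uniform points. Fix $\boldsymbol x$ with $a=x_1x_2>0$, so that $g_P(\boldsymbol x)\le a$. For $0<y<a$, the points $\boldsymbol 0\le\boldsymbol p\le\boldsymbol x$ with $(x_1-p_1)(x_2-p_2)\le y$ fill an area $y(1+\ln(a/y))$. Therefore

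$$\mathbb E\,g_P(\boldsymbol x)\le\int_0^a\exp\big(-My(1+\ln(a/y))\big)\,dy\le\frac1M .$$

Suppose that $x_1,x_2\ge M^{-1/8}$. Then $\ln(a/y)\ge\frac14\ln M$ for $y\le M^{-1/2}$, so the integral is at most $4/(M\ln M)+e^{-\sqrt M}/M$. The remaining points $\boldsymbol x$ have measure at most $2M^{-1/8}$. Some choice of $P$ thus has $\int g_P=O(1/(M\log M))$. Since $\int G\le n^2\int g_P$, Lemma 3.3 gives a system of size $O(M)$ and average error $O(1/(M\log M))$, as required.

Finally, Theorem 3.4 below and Lemma 3.3 give, for every $m\ge64$, a system of size $O(2^m/\sqrt m)$ and maximum error $O(2^{-m})$. Taking $m=\log_2(1/\varepsilon)+O(1)$ completes the proof. ∎

**3.3. Covering the Square by Hyperbolic Regions.** The inequality $g_P\le\varepsilon$ says that the translates by $P$ of $\{\boldsymbol x\ge\boldsymbol 0\mid x_1x_2\le\varepsilon\}$ cover the unit square. A grid achieves this with $O(1/\varepsilon)$ points.

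Two standard methods do no better. A union bound for random points loses the logarithm gained from the area of the region; see [8] for a related use of random hyperbolas. Lattices are limited by a theorem of Davenport [5]. If a planar lattice has determinant $\Delta$ and no nonzero point on an axis, some $\boldsymbol x$ satisfies $|(x_1-p_1)(x_2-p_2)|\ge c\Delta$ for all lattice points $\boldsymbol p$, with an absolute constant $c>0$. The next theorem shows that no analogous bound holds for general point sets in the square.

THEOREM 3.4. *There is an absolute constant $C$ with the following property. For every integer $m\ge64$, some set $P\subset[0,1)^2$ containing the origin satisfies $|P|\le C\,2^m/\sqrt m$ and $g_P\le4\cdot2^{-m}$ on $[0,1]^2$.*

We will cover the square by two families of rectangles of area $2^{-m}$ and show that few points pierce each family.

A *dyadic interval* is a set $D=[j2^{-i},(j+1)2^{-i})\subseteq[0,1)$ with integers $i,j\ge0$. Let $d_1\cdots d_i$ be the $i$-digit binary expansion of $j$, and put $d_0=0$. The *weight* $\omega(D)$ is the number of $l\in[i]$ with $d_l\ne d_{l-1}$. It is the number of ones in the Gray code of $j$, and it has two properties.

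(W1) One half of $D$ has weight $\omega(D)$, and the other has weight $\omega(D)+1$.

(W2) The weights of adjacent dyadic intervals of equal length differ by 1.

The first is immediate. For the second, consecutive indices have expansions $\sigma01\cdots1$ and $\sigma10\cdots0$, whose digit changes differ only at the position following $\sigma$.

A *dyadic rectangle* is a product $R=D_1\times D_2$ of dyadic intervals. Put $\omega(R)=\omega(D_1)+\omega(D_2)$, and define $i(R)$ by $|D_1|=2^{-i(R)}$. We call $R$ a *tile* if its area is $2^{-m}$. Let $q=\lceil\sqrt m\,\rceil$. For $\beta\in\{0,q/m\}$, let

$$d_\beta(R)=\operatorname{dist}\big(\omega(R)-\beta\,i(R),\ q\mathbb Z\big).$$

As $i(R)$ grows, the tiles with small $d_0$ stay at fixed weights, while those with small $d_{q/m}$ sweep the weights in between. Sweeps by weight also occur in pursuit games on the hypercube [3].

LEMMA 3.5. *Each $\boldsymbol x\in[0,1)^2$ lies in a tile $R$ with $d_0(R)\le1$ or $d_{q/m}(R)\le1$.*

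*Proof.* For $0\le i\le m$, let $R_i$ be the tile containing $\boldsymbol x$ with $i(R_i)=i$, and let $\omega_i=\omega(R_i)$. Passing from $R_i$ to $R_{i+1}$ halves the first side and doubles the second. By (W1), $|\omega_{i+1}-\omega_i|\le1$.

If some $\omega_i$ is a multiple of $q$, we are done. Otherwise all $\omega_i$ lie strictly between $aq$ and $(a+1)q$ for one integer $a$. The sequence $\omega_i-qi/m-aq$ is then positive at $i=0$ and negative at $i=m$. Its steps have size at most 2, so one of its terms lies in $[-1,1]$. ∎

The piercing argument needs the fact that a small adaptive drift cannot concentrate a random walk. This is a discrete analogue of the Gaussian bounds for diffusions with bounded drift [1], and we prove it directly.

LEMMA 3.6. *Let $m\ge64$, $U_0=0$, and $U_{t+1}=U_t+\theta_t+\xi_t$ for $0\le t<m$. Suppose that $\theta_t$ is determined by the history up to time $t$, that $|\theta_t|\le4/\sqrt m$, and that $\xi_t$ is uniform on $\{-1,1\}$ given this history. Let $\Lambda\subset\mathbb R$ be an arithmetic progression with difference at least $\sqrt m$. Then*

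$$\Pr[\operatorname{dist}(U_m,\Lambda)\le6]\le C_0/\sqrt m$$

*for an absolute constant $C_0$.*

*Proof.* Let $\vartheta=4/\sqrt m\le\frac12$, and define

$$\lambda_0=\tfrac12,\qquad\eta_j=\vartheta\sqrt{\lambda_j},\qquad\lambda_{j+1}=\lambda_j(1-\lambda_j)(1-\eta_j),\qquad\phi_j(u)=\sqrt{\lambda_j}\,e^{-\lambda_ju^2/2}.$$

Since $1/\lambda_{j+1}\ge1/\lambda_j+1$, we have $\lambda_j\le1/(j+2)$. Hence $\sum_{j<m}\lambda_j^2\le1$ and $\sum_{j<m}\eta_j\le2\vartheta\sqrt m=8$.

Fix $j$, and write $\lambda=\lambda_j$ and $\eta=\eta_j$. Let $y=u+\theta$ with $|\theta|\le\vartheta$. We use the inequalities $\cosh x\le e^{x^2/2}$, $\ y^2\ge(1-\eta)u^2-\theta^2/\eta$, and $\lambda\theta^2/\eta\le\eta$. They give

$$
\begin{aligned}
\tfrac12\big(\phi_j(y+1)+\phi_j(y-1)\big)&=\sqrt\lambda\,e^{-\lambda(y^2+1)/2}\cosh(\lambda y)\\
&\le\sqrt\lambda\,e^{-\lambda/2}\,e^{-\lambda(1-\lambda)y^2/2}\\
&\le\Big(\frac{e^{\eta-\lambda}}{(1-\lambda)(1-\eta)}\Big)^{1/2}\phi_{j+1}(u)\ \le\ e^{\lambda^2+2\eta}\,\phi_{j+1}(u).
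\end{aligned}
$$

The last step uses $-\ln(1-x)\le x+x^2$ for $0\le x\le\frac12$.

For $a\in\Lambda$, apply this bound with $u=U_{m-j-1}-a$, conditionally on the history, for $j=0,\dots,m-1$. We obtain $\mathbb E\,\phi_0(U_m-a)\le e^{17}\phi_m(a)$. The function $\phi_m$ is unimodal, with maximum at most $1/\sqrt m$ and integral $\sqrt{2\pi}$. Thus $\sum_{a\in\Lambda}\phi_m(a)\le(1+\sqrt{2\pi})/\sqrt m$, and

$$\phi_0(6)\Pr[\operatorname{dist}(U_m,\Lambda)\le6]\le\sum_{a\in\Lambda}\mathbb E\,\phi_0(U_m-a)\le\frac{e^{17}(1+\sqrt{2\pi})}{\sqrt m}.$$

This proves the lemma. ∎

LEMMA 3.7. *For each $\beta\in\{0,q/m\}$, some set of at most $C_02^m/\sqrt m$ points meets every tile $R$ with $d_\beta(R)\le3$.*

*Proof.* Let $\mathcal W$ be the family of these tiles. Order it by setting $D_1\times D_2\preceq D_1'\times D_2'$ when $D_1\supseteq D_1'$ and $D_2\subseteq D_2'$. Dyadic intervals are nested or disjoint, and tiles have equal areas. Hence incomparable tiles are disjoint. The tiles in a chain have a common point, since they all contain the product of their shortest first side and their shortest second side.

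By Dilworth's theorem [6], a finite partial order splits into as many chains as its largest antichain has elements. It therefore suffices to bound the size of a family $\mathcal A\subseteq\mathcal W$ of pairwise disjoint tiles.

We bisect the square repeatedly without cutting a member of $\mathcal A$, as is done for dyadic tilings in [9]. Start with $X_0=[0,1)^2$. Suppose that $X_t$ is a dyadic rectangle of area $2^{-t}$, with $t<m$. The members of $\mathcal A$ inside $X_t$ cannot include both one of full width and one of full height, because these would be distinct and would intersect. So one side of $X_t$ can be halved without cutting any of them. Halve such a side, chosen by a fixed rule, and let $X_{t+1}$ be one of the two halves, chosen uniformly at random.

Each member of $\mathcal A$ equals $X_m$ with probability exactly $2^{-m}$. Thus

$$|\mathcal A|\,2^{-m}\le\Pr[X_m\in\mathcal W].$$

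Let $U_t=2\big(\omega(X_t)-\beta\,i(X_t)\big)-t$, so that $U_0=0$. By (W1), $U_{t+1}-U_t$ is a uniform sign plus a term $\theta_t\in\{0,-2\beta\}$. This term is determined by the side being halved, and $2\beta\le4/\sqrt m$. If $X_m\in\mathcal W$, then $U_m$ is within distance 6 of $2q\mathbb Z-m$. Lemma 3.6 gives $\Pr[X_m\in\mathcal W]\le C_0/\sqrt m$. ∎

*Proof of Theorem* 3.4. Let $P_0\subset[0,1)^2$ be the union of the two sets from Lemma 3.7. Let $P$ consist of the points $(p_1,p_2)$, $(0,p_2)$, $(p_1,0)$, and $(0,0)$ for $\boldsymbol p\in P_0$. Then $|P|\le8C_02^m/\sqrt m$.

Fix $\boldsymbol x\in[0,1)^2$. By Lemma 3.5, it lies in a tile $D_1\times D_2$ with $d_\beta\le1$ for one of the two values of $\beta$. For $l=1,2$, let $D_l^-$ be the dyadic interval of the same length immediately to the left of $D_l$. If $0\in D_l$, let $D_l^-=D_l$ instead. By (W2), $d_\beta(D_1^-\times D_2^-)\le3$, so this tile contains a point $\boldsymbol p\in P_0$.

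Replace $p_l$ by $0$ whenever $0\in D_l$. The resulting point lies in $P$ and satisfies $0\le x_l-p_l\le2|D_l|$ for $l=1,2$. Hence $g_P(\boldsymbol x)\le4\cdot2^{-m}$. The set on which this inequality holds is a finite union of closed sets, so it contains $[0,1]^2$. ∎

## 4. Conclusion.

Linking constraints change the order of growth of the size of piecewise polyhedral relaxations. For a product of $n\ge3$ variables, $\Theta(\varepsilon^{-n/2})$ boxes are needed without them, however many HPs are used. With all of them, $n-1$ HPs need only $\Theta(1/\varepsilon)$ boxes. Unboundedly many HPs save a further factor that tends to infinity but is at most logarithmic. For the average error, this factor is $\Theta(\log(1/\varepsilon))$. For the maximum error, we have shown only that it is $\Omega(\sqrt{\log(1/\varepsilon)})$ and $O(\log(1/\varepsilon))$, and its exact order remains open. The constant in Theorem 3.4 is large, and we make no claim about the computational value of that construction.
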